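# A short proof of the second-order accuracy of the regenerative block bootstrap for atomic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-contained proof is given of the theorem of Bertail and Clémençon that the regenerative block bootstrap estimates the distribution of a sample mean with error $O_P(n^{-1})$. The chain is aperiodic and positive Harris recurrent with an accessible atom, and the centred block sum satisfies Cramér's condition. Six block moments are required, or eight for the studentized mean. Once the total length of the complete blocks is fixed, the problem reduces to one scalar renewal equation, and no Edgeworth expansion or local limit theorem has to be quoted. The density assumption of the original theorem is removed, and the initial law need only give a finite mean hitting time of the atom. First-order validity of the approximate version of the method is also proved, for Harris chains with a one-step minorizing density bounded from below, fourth block moments and a uniformly consistent estimator of the transition density.

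*Keywords:* bootstrap; Edgeworth expansion; Markov chain; renewal equation; studentized mean

## 1. Introduction

For independent and identically distributed (i.i.d.) observations, the bootstrap estimates the law of a standardized mean with error $O_P(n^{-1})$ under moment and smoothness conditions (see Hall 1992). The path of a Markov chain with a recurrent atom splits into i.i.d. cycles, which Athreya and Fuh (1992) and Datta and McCormick (1993) proposed to resample. In the *regenerative block bootstrap* (RBB) of Bertail and Clémençon (2006), cycles are drawn until their total length exceeds the sample size. The main result of that paper, its Theorem 2.1, is that the RBB attains the i.i.d. rate, with or without studentization, even when the chain is not stationary.

The published proof rests on two Edgeworth expansions, one due to Malinovskii (1987) and one, for the studentized mean, to Bertail and Clémençon (2004). These belong to a line of work going back to Bolthausen (1980); see also Hipp (1985) and Guo and Peterson (2019). One partitions according to the first block, the last block and the number of cycles, applies a multivariate limit theorem that is local in the length coordinate, and sums the resulting approximations. For the bootstrap, all this must hold uniformly over empirical block laws, which are discrete and so satisfy neither Cramér's condition nor a density condition literally.

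Our goal is to prove the theorem without this machinery. The argument has three parts.

1. We condition on the total length of the complete blocks. This removes the first and last blocks together, and the number of cycles is never fixed.
2. After truncation, the Laplace transform of the block sums solves a scalar renewal equation. Induction bounds it at high frequencies, and factoring out $1-w$ from its generating function evaluates it at low frequencies.
3. At a fixed threshold, the studentized mean is replaced by a linear statistic. Fourier inversion is then one-dimensional, and no density is needed.

The bound obtained involves only three inequalities on the block law, so it applies to the true and the empirical law alike. Apart from textbook facts, the only result quoted is the existence of Selberg's majorant and minorant of an interval (see Vaaler 1985).

The individual devices are classical. The factorization is that of Erdős *et al.* (1949), and exponential reweighting of a renewal equation is described in Feller (1971, Chapter XI). Truncation, exponential tilting and linearization at the threshold are familiar tools for self-normalized sums. We refer to Jing *et al.* (2003), and to Hall and Wang (2004) for the i.i.d. Student statistic under Cramér's condition. Checking that condition for empirical laws on a growing range is standard (Hall 1992). What we add is their combination under the conditioned renewal law.

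Section 2 states the theorem. Section 3 treats first-order validity of the approximate RBB, which is Theorem 3.3 of Bertail and Clémençon (2006); second-order properties of that variant are not considered. Proofs are collected in Section 4.

## 2. Chains with an atom

### 2.1. Notation and definitions

Let $X$ be an aperiodic, positive Harris recurrent chain with initial law $\nu$, invariant law $\mu$ and an accessible atom $A$ (see Meyn and Tweedie 1996). Let $\tau_A$ be the first positive hitting time of $A$. The pieces $\mathcal B_1,\mathcal B_2,\ldots$ of the path between successive visits to $A$ are i.i.d. and independent of $\tau_A$. Write $\ell_j$ for the length of $\mathcal B_j$, and $f(\mathcal B_j)$ for the sum over $\mathcal B_j$ of a $\mu$-integrable function $f$. With $\alpha=E\ell_1$, we have $Ef(\mathcal B_1)=\alpha\mu(f)$. Set
$$\sigma_f^2=\alpha^{-1}E\{f(\mathcal B_1)-\mu(f)\ell_1\}^2 .$$

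Let $N$ be the number of blocks completed by time $n$, and let $n_A=\ell_1+\dots+\ell_N$. The estimators are
$$\mu_n=\frac1{n_A}\sum_{j\le N}f(\mathcal B_j),\qquad \sigma_n^2=\frac1{n_A}\sum_{j\le N}\{f(\mathcal B_j)-\mu_n\ell_j\}^2 .$$
Denote by $H^U_\nu$ and $H^S_\nu$ the distribution functions under $P_\nu$ of
$$T^U=n_A^{1/2}\{\mu_n-\mu(f)\}/\sigma_f,\qquad T^S=n_A^{1/2}\{\mu_n-\mu(f)\}/\sigma_n .$$
A ratio with zero denominator may be given any value.

### 2.2. The resampling algorithm

Draw blocks independently and uniformly from $\mathcal B_1,\ldots,\mathcal B_N$ until their total length exceeds $n$, and discard the last one drawn. Compute $n_A^*$, $\mu_n^*$ and $\sigma_n^*$ from the others. The RBB estimates $H^U_{RBB}$ and $H^S_{RBB}$ are the distribution functions, given the data, of
$$n_A^{*1/2}(\mu_n^*-\mu_n)/\sigma_n\qquad\text{and}\qquad n_A^{*1/2}(\mu_n^*-\mu_n)/\sigma_n^* .$$
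Put $\Delta_n^U=\sup_x|H^U_{RBB}(x)-H^U_\nu(x)|$, and define $\Delta_n^S$ likewise.

### 2.3. Second-order accuracy

#### 2.3.1. Further notation and a preliminary result

A *block law* is the law of a pair $(\xi,\ell)\in\mathbb R\times\{1,2,\ldots\}$ with $E\xi=0$ and $E\xi^2=E\ell=:\alpha$. The true block law is that of $(\{f(\mathcal B_1)-\mu(f)\ell_1\}/\sigma_f,\ \ell_1)$. The bootstrap block law is the empirical law of the pairs $(\{f(\mathcal B_j)-\mu_n\ell_j\}/\sigma_n,\ \ell_j)$, $j\le N$. In both cases, the statistics computed from blocks $(\xi_j,\ell_j)$ of total length $m$ are
$$T^U=\frac1{\sqrt m}\sum_j\xi_j,\qquad T^S=\frac{T^U}{\hat\sigma},\qquad\text{where}\quad \hat\sigma^2=\frac1m\sum_j\Big(\xi_j-\frac{\ell_jT^U}{\sqrt m}\Big)^2. \tag{1}$$

For i.i.d. blocks, let $\Omega_m$ be the event that $\ell_1+\dots+\ell_k=m$ for some $k$. On $\Omega_m$, the sums in (1) run over $j\le k$. Aperiodicity and smoothness are measured by
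$$R_0(w)=E(1+w+\dots+w^{\ell-1}),\qquad \rho(t)=\sum_{k\ge1}\big|E(e^{\mathrm it\xi};\ \ell=k)\big| .$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\gamma=E(\xi\ell)/\alpha$, $\kappa=E\xi^3/\alpha-3\gamma$ and
$$F^U_m(x)=\Phi(x)+\frac{\varphi(x)}{\sqrt m}\Big\{\gamma+\frac\kappa6(1-x^2)\Big\},\qquad F^S_m(x)=\Phi(x)+\frac{\varphi(x)}{\sqrt m}\Big\{\gamma+\frac\kappa6(1+2x^2)\Big\}.$$
A statement without superscripts refers to both cases, $U$ and $S$.

**Proposition 2.1.** *Let $m\ge4$. Suppose that a block law satisfies $P(\Omega_m)>0$ and*

(a) $E|\xi|^s+E\ell^s\le K$, *with $s=4$ in case $U$ and $s=8$ in case $S$;*

(b) $|R_0(w)|\ge1/K$ *for complex $|w|\le1$;*

(c) $\rho(t)\le1-1/K$ *for $1\le|t|\le\sqrt m$.*

*Then $\sup_x|P(T\le x\mid\Omega_m)-F_m(x)|\le C/m$, where $C$ depends only on $K$.*

#### 2.3.2. Main asymptotic result

**Theorem 2.1.** *Let $X$ be as in Section 2.1, and assume that*

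(i) $\limsup_{|t|\to\infty}|E\exp(\mathrm it\{f(\mathcal B_1)-\mu(f)\ell_1\})|<1$;

(ii) $\sigma_f>0$;

(iii) $E_A\tau_A^s<\infty$ *and* $E_A\big(\sum_{i=1}^{\tau_A}|f(X_i)|\big)^s<\infty$;

(iv) $E_\nu\tau_A<\infty$.

*Then $\Delta_n^U=O_{P_\nu}(n^{-1})$ if $s\ge6$, and $\Delta_n^S=O_{P_\nu}(n^{-1})$ if $s\ge8$.*

**Remark 2.1.** This contains Theorem 2.1 of Bertail and Clémençon (2006). That theorem assumes $s>6$ and $s>8$ respectively, second moments for the length and the absolute sum of the initial block, and, in case $S$, a density with a bounded convolution power for the squared centred block sum.

**Remark 2.2.** Under the same assumptions, the proof gives the almost sure rate $O(n^{-1}(\log\log n)^{1/2})$. It also allows $n^{1/2}$ in place of the factor $n_A^{1/2}$ or $n_A^{*1/2}$.

## 3. General Harris chains

Now let $X$ be aperiodic and positive Harris recurrent, with a transition density $p(x,y)$ with respect to a $\sigma$-finite measure $dy$. Suppose that $p(x,y)\ge\delta\chi(y)$ for $x$ in an accessible set $S$, where $\delta>0$ and $\chi$ is a probability density supported by $S$.

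Given the path, cut it after each time $i$ with $X_i,X_{i+1}\in S$, independently and with probability $\delta\chi(X_{i+1})/p(X_i,X_{i+1})$. This is the splitting of Nummelin (1978). It produces i.i.d. *true blocks*, from which $\sigma_f$ is defined as before.

The approximate RBB replaces $p$ by an estimator $p_n$, computed from $X_1,\ldots,X_{n+1}$ and satisfying $p_n(x,y)\ge\delta\chi(y)$ on $S^2$. The cuts at times $i\le n$ then delimit *pseudo-blocks*. The statistics and their bootstrap distributions are computed from the pseudo-blocks as in Sections 2.1 and 2.2.

**Theorem 3.1.** *Assume that $\sigma_f>0$, that $\inf_S\chi>0$, that $\sup_{S^2}|p_n-p|\to0$ in $P_\nu$-probability, and that*
$$\sup_{x\in S}E_x\Big\{\sum_{i=1}^{\tau_S}(1+|f(X_i)|)\Big\}^4<\infty. \tag{2}$$
*Then, for the approximate RBB, $\Delta_n^U\to0$ and $\Delta_n^S\to0$ in $P_\nu$-probability.*

These assumptions follow from those of Theorem 3.3 in Bertail and Clémençon (2006), where $\sigma_f>0$ is implicit.

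## 4. Technical proofs

We use two general facts. First, $1-\rho(t)$ is the minimum of $E\{1-\cos(t\xi-h(\ell))\}$ over real functions $h$. Since $1-\cos2y\le4(1-\cos y)$, it follows that
$$1-\rho(2t)\le4\{1-\rho(t)\}. \tag{3}$$

Second, let $I$ be a bounded interval and $D>0$. Selberg's construction (Vaaler 1985) gives continuous integrable functions $\Psi_-\le\mathbb 1_I\le\Psi_+$ with $\int|\Psi_\pm-\mathbb 1_I|=2\pi/D$, whose transforms $\hat\Psi_\pm(t)=\int e^{\mathrm ity}\Psi_\pm(y)\,dy$ vanish outside $[-D,D]$. Integrate them against a finite measure $\Lambda$ and against a bounded integrable real function $q$. Fourier inversion and the bound $|\hat\Psi_\pm|\le|I|+2\pi/D$ give
$$\Big|\Lambda(I)-\int_Iq\Big|\le\Big(|I|+\frac{2\pi}D\Big)\int_{-D}^D|\hat\Lambda-\hat q|\,dt+\frac{2\pi}D\sup|q|. \tag{4}$$

### Proof of Proposition 2.1

All constants, including those in $O(\cdot)$, depend only on $K$. We may assume that $m$ exceeds such a constant. We may also fix $x$ with $|x|\le\log m$. Indeed, $F_m(x)$ is within $C/m$ of $\mathbb 1\{x>0\}$ when $|x|\ge\log m$, so the other values of $x$ follow from the monotonicity of distribution functions.

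Attach to each block the centred vector $Y=(\xi,0,0,0)$ in case $U$, and
$$Y=\big(\xi,\ \tfrac12(\xi^2-\ell)-\gamma\xi,\ \xi\ell-\gamma\ell,\ \ell^2-\beta\ell\big),\qquad\beta=E\ell^2/\alpha,$$
in case $S$. On $\Omega_m$, put $Z=(Z_1,\ldots,Z_4)=m^{-1/2}\sum_jY_j$. Then $T^U=Z_1$. In case $S$, expanding the square in (1) gives
$$\hat\sigma^2=1+\frac{2Z_2}{\sqrt m}+\frac1m\Big(\beta Z_1^2-2Z_1Z_3+\frac{Z_1^2Z_4}{\sqrt m}\Big). \tag{5}$$
We shall therefore compare $\{T\le x\}$ with $\{W\le x\}$, where
$$W=a\cdot Z,\qquad a=(1,-x/\sqrt m,0,0).$$

Let $J=|Y|+\ell$, so that $EJ^4\le C$, and let $G=\{J\le\sqrt m\}$. Let $\Omega_m'$ be the part of $\Omega_m$ on which every block used satisfies $G$. Then
$$P(\Omega_m\setminus\Omega_m')\le mP(G^c)\le C/m. \tag{6}$$
Define the measure $Q=\alpha P(\,\cdot\cap\Omega_m')$, write $Q[\cdot]$ for its integrals, and set $g(z)=Q[e^{z\cdot Z}]$. Throughout,
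$$z=\theta+\mathrm ita,\qquad\theta\in\mathbb R^4,\quad|\theta|\le2,\quad t\in\mathbb R.$$
Conditioning on the first block shows that $g(z)=\alpha u_m$, where
$$u_0=1,\qquad u_j=\sum_{k=1}^jc_ku_{j-k},\qquad c_k=E(e^{z\cdot Y/\sqrt m};\ G,\ \ell=k). \tag{7}$$

**Lemma 4.1.** *There is a constant $B\ge1$ such that, with $D=m/\{B(1+|x|)\}$,*
$$|g(z)|\le\alpha e^{-\sqrt m}\qquad\text{for } Bm^{1/4}\le|t|\le D .$$

*Proof.* By (c) and repeated use of (3), $\rho(y)\le1-\min(y^2,1)/(4K)$ for $|y|\le\sqrt m$. Both on $G$ and off $G$,
$$\big|e^{(z\cdot Y+\ell)/\sqrt m}\,\mathbb 1_G-e^{\mathrm it\xi/\sqrt m}\big|\le CJ\big(|tx|/m+m^{-1/2}\big).$$
Hence
$$\sum_k|c_k|e^{k/\sqrt m}\le1-\frac{\min(t^2/m,1)}{4K}+C\big(|tx|/m+m^{-1/2}\big).$$
In the stated range, $|tx|/m$ and $m^{-1/2}$ are both at most $B^{-1}\min(t^2/m,1)$ for large $m$. So the sum is at most 1 if $B$ is large enough. Induction in (7) then gives $|u_j|\le e^{-j/\sqrt m}$. ∎

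**Lemma 4.2.** *Put $r=1+|t|$, $\zeta=z\cdot Y$ and*
$$b=\frac{E(\zeta\ell)}\alpha,\qquad\psi=\frac{E\zeta^2}{2\alpha}+\frac{E\zeta^3-3b\,E\zeta^2}{6\alpha\sqrt m}.$$
*If $|t|\le Bm^{1/4}$, then $g(z)=e^\psi\{1-b/\sqrt m+O(r^4/m)\}$.*

*Proof.* Note that $r^4\le Cm$, $|b|\le Cr$ and $|\psi|\le Cr^2$. The variable $\omega=\zeta/\sqrt m-\psi\ell/m$ satisfies $|\omega|\le CrJ/\sqrt m$, and $\operatorname{Re}\omega\le C$ on $G$. Therefore
$$\Big|e^\omega\mathbb 1_G-\sum_{k<p}\frac{\omega^k}{k!}\Big|\le C\Big(\frac{rJ}{\sqrt m}\Big)^p,\qquad p=1,\ldots,4. \tag{8}$$
On $G$ this is Taylor's formula, and off $G$ it holds because $rJ/\sqrt m\ge1$. Taking $p=4$ and using $E\zeta=0$, we get
$$\epsilon:=E(e^\omega;G)-1=-\frac{\alpha\psi}m+\frac{E\zeta^2}{2m}-\frac{\alpha b\psi}{m^{3/2}}+\frac{E\zeta^3}{6m^{3/2}}+O\Big(\frac{r^4}{m^2}\Big)=O\Big(\frac{r^4}{m^2}\Big),$$
where the last equality follows from the choice of $\psi$.

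Consider the polynomial $R(w)=E\{e^\omega(1+w+\dots+w^{\ell-1});\,G\}$ on the closed unit disc. By (8) with $p=1$, $|R-R_0|\le Cr/\sqrt m\le Cm^{-1/4}$, so $|R|\ge1/(2K)$ by (b). Also $|R'|+|R''|\le CE\ell^3\le C$. Thus $1/R$ and its second derivative are bounded. By Cauchy's estimate, the Taylor coefficients $d_j$ of $1/R$ are $O((1+j)^{-2})$. Their partial sums $\bar d_j=d_0+\dots+d_j$ therefore satisfy
$$|\bar d_j|\le C,\qquad\bar d_m=1/R(1)+O(1/m).$$

Let $v_j=u_je^{-j\psi/m}$. By (7), the formal power series $V(w)=\sum_jv_jw^j$ is the reciprocal of
$$1-E(e^\omega w^\ell;G)=(1-w)R(w)-\epsilon .$$
Hence $V=(1+\epsilon V)/\{(1-w)R\}$, that is,
$$v_j=\bar d_j+\epsilon\sum_{k=0}^j\bar d_{j-k}v_k .$$
Since $|\epsilon|\le C/m$, the discrete Gronwall inequality gives $|v_j|\le C$ for $j\le m$. It follows that $v_m=1/R(1)+O(r^4/m)$. Finally, (8) with $p=2$ gives $R(1)=\alpha(1+b/\sqrt m)+O(r^2/m)$, and $g(z)=\alpha e^\psi v_m$. ∎

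Taking $z=0$ shows that $Q$ has mass $1+O(1/m)$. By (6), it now suffices to prove that $Q(T\le x)=F_m(x)+O(1/m)$.

*The linear statistic.* Let $\kappa'=0$ in case $U$ and $\kappa'=\kappa$ in case $S$, so that the first two coordinates of $Y$ have covariance $\alpha\kappa'/2$. Take $z=\lambda a$ with $\lambda=\pm1+\mathrm it$ and $|t|\le Bm^{1/4}$. Then $b=\gamma\lambda+O(r|x|/\sqrt m)$ and $\psi=\lambda^2/2+\eta$, where
$$\eta=\frac1{\sqrt m}\Big(\frac{\kappa\lambda^3}6-\frac{\kappa'x\lambda^2}2\Big)+O\Big(\frac{r^3(1+x^2)}m\Big).$$
For large $m$ we have $|\eta|\le(1+t^2)/8$. Lemma 4.2 and the inequality $|e^\eta-1-\eta|\le|\eta|^2e^{|\eta|}$ give
$$g(\lambda a)=e^{\lambda^2/2}\Big\{1+\frac1{\sqrt m}\Big(\frac{\kappa\lambda^3}6-\frac{\kappa'x\lambda^2}2-\gamma\lambda\Big)\Big\}+O\Big(\frac{1+x^2}m\,e^{-t^2/4}\Big).$$
The main term equals $\int e^{\lambda y}q(y)\,dy$, where
$$q=\varphi-m^{-1/2}\big(\kappa\varphi'''/6+\kappa'x\varphi''/2-\gamma\varphi'\big).$$
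This function satisfies $\int q=1$ and $\int_{-\infty}^xq=F_m(x)$. For $Bm^{1/4}\le|t|\le D$, the main term is $O(e^{-\sqrt m/4})$, and so is $g(\lambda a)$ by Lemma 4.1. Thus (4), applied to the measure $Q[e^{\pm W};W\in\cdot\,]$ and the function $e^{\pm y}q(y)$, yields
$$\Big|Q[e^{\pm W};W\in I]-\int_Ie^{\pm y}q(y)\,dy\Big|\le\frac{C(1+x^2)(1+|I|)}m. \tag{9}$$

The exponential weight now absorbs the factor $1+x^2$. If $x\ge0$, integrate (9) by means of the identity
$$\mathbb 1\{y>x\}=\int_x^\infty e^{-y'}\,e^y\,\mathbb 1\{x<y\le y'\}\,dy' .$$
This gives $|Q(W>x)-\int_x^\infty q|\le C(1+x^2)e^{-x}/m\le C/m$. If $x<0$, use instead $\mathbb 1\{y\le x\}=\int_{-\infty}^xe^{y'}e^{-y}\,\mathbb 1\{y'\le y\le x\}\,dy'$. In either case,
$$Q(W\le x)=F_m(x)+O(1/m). \tag{10}$$
This settles case $U$, where $W=T^U$.

*The studentized statistic.* Return to $z=\theta+\mathrm ita$. We have $\operatorname{Re}E\zeta^2=E(\theta\cdot Y)^2-t^2E(a\cdot Y)^2$, with $E(a\cdot Y)^2=\alpha+O(|x|/\sqrt m)$. For $|t|\le Bm^{1/4}$ the second term of $\psi$ is $O(r^2m^{-1/4})$, so Lemma 4.2 gives $|g(z)|\le Ce^{-t^2/3}$. Together with Lemma 4.1, this shows that $g(\theta)\le C$ and $\int_{-D}^D|g(z)|\,dt\le C$.

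Apply (4) with $q=0$ to the measure $Q[e^{\theta\cdot Z};W\in\cdot\,]$, and sum over $\theta\in\{-1,1\}^4$. With $M=1+|Z_1|+\dots+|Z_4|$, we obtain
$$Q[e^M]\le C,\qquad Q[e^M;W\in I]\le C\{|I|+(1+|x|)/m\}. \tag{11}$$

In particular $Q(M>\log m)\le C/m$. On $\{M\le\log m\}$, formula (5) gives
$$\hat\sigma=1+Z_2/\sqrt m+O(M^2/m),$$
and both $\hat\sigma$ and $1+Z_2/\sqrt m$ exceed $1/2$. There, the events $\{T^S\le x\}$ and $\{W\le x\}$ read
$$Z_1\le x\hat\sigma\qquad\text{and}\qquad Z_1\le x(1+Z_2/\sqrt m).$$
If exactly one of them occurs, then $Z_1$ lies between the two right-hand sides. This forces $|x|\le2M$ and $|W-x|\le CM^3/m$. Splitting according to $j=\lceil M\rceil$ and using (11), we bound the $Q$-measure of this event by
$$\sum_{j\ge\max(1,|x|/2)}Ce^{-j}\,\frac{j^3+1+|x|}m\le\frac Cm .$$
With (10), this settles case $S$. ∎

### Proof of Theorem 2.1

*Removing the conditioning.* Take i.i.d. blocks whose law satisfies (a)–(c) with $m=n\ge8$, and an independent integer delay $\tau\ge0$. The chain corresponds to $\tau=\tau_A$ and the bootstrap to $\tau=0$. Let $N$ be the number of blocks completed by time $n$, and $L$ their total length. For $1\le m\le n$,
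$$\{L=m,\ N=k\}=\{\ell_1+\dots+\ell_k=m\}\cap\{\tau\le n-m<\tau+\ell_{k+1}\}.$$
The last event is independent of the first $k$ blocks, and its probability does not depend on $k$. So the law of the complete blocks given $L=m$ is their law given $\Omega_m$. The same identity gives
$$E(n-L)\le\sum_{j\ge0}jP(\tau\le j<\tau+\ell)+nP(\tau+\ell>n)\le2E\{\ell(\tau+\ell)\}\le C(1+E\tau).$$

Hence $P(L<n/2)\le C(1+E\tau)/n$. For $n/2\le m\le n$, we have $F_m(x)=F_n(x)+O((n-m)/n)$ uniformly in $x$. Averaging Proposition 2.1 over $L$ yields
$$\sup_x|P(T\le x)-F_n(x)|\le C(1+E\tau)/n. \tag{12}$$
The same estimate holds for $F_m(x\sqrt{m/n})$, which covers the normalization in Remark 2.2.

*The true block law.* Condition (a) follows from (iii). Next, $R_0(1)=\alpha$ and $(1-w)R_0(w)=1-Ew^\ell$. On the closed unit disc, $Ew^\ell=1$ requires $w^\ell=1$ almost surely, and hence $w=1$ by aperiodicity. So $R_0$ has no zero there, and (b) follows by continuity.

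For (c), we show that
$$\sup_{|t|\ge1/2}\rho(t)<1. \tag{13}$$
Otherwise $\rho(t_j)\to1$ for some $t_j\ge1/2$. By (3), we may multiply the $t_j$ by slowly growing powers of 2 and assume that $t_j\to\infty$. There are functions $h_j$, with values in $[0,2\pi]$, such that $E\cos(t_j\xi-h_j(\ell))\to1$. Pass to a subsequence along which $h_j\to h$ pointwise on the positive integers and $t_{j+1}-t_j\to\infty$. Then $e^{\mathrm it_j\xi}\to e^{\mathrm ih(\ell)}$ in probability. Hence $Ee^{\mathrm i(t_{j+1}-t_j)\xi}\to1$, contradicting (i).

*The bootstrap block law.* By the strong law of large numbers, almost surely $N/n\to1/\alpha$, $\mu_n\to\mu(f)$, $\sigma_n\to\sigma_f$, and the moments in (a) are eventually bounded by a deterministic constant. The empirical and true functions $R_0$ differ on the disc by at most
$$\sum_kk\,\big|N^{-1}\#\{j\le N:\ell_j=k\}-P(\ell=k)\big|,$$
which tends to zero by Scheffé's lemma. This gives (b).

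Let $\rho_N$ be the function $\rho$ of the empirical law of the first $N$ true pairs $(\xi_j,\ell_j)$. We claim that, as the integer $N$ tends to infinity,
$$\sup_{|t|\le N}|\rho_N(t)-\rho(t)|\to0\quad\text{almost surely.} \tag{14}$$
Fix $k$. By Hoeffding's inequality and the Borel–Cantelli lemma, $N^{-1}\sum_{j\le N}e^{\mathrm it\xi_j}\mathbb 1\{\ell_j=k\}$ approaches its mean uniformly over the $2N^2+1$ points of $[-N,N]\cap N^{-1}\mathbb Z$. This extends to $[-N,N]$, because the Lipschitz constants $N^{-1}\sum_{j\le N}|\xi_j|$ and $E|\xi|$ are bounded. In the limit, the terms with $k>k_0$ contribute at most $2P(\ell>k_0)$, which proves (14).

Subtracting a multiple of $\ell$ from $\xi$ does not change $\rho$. The function $\rho$ of the bootstrap law is therefore $t\mapsto\rho_N(t\sigma_f/\sigma_n)$, and (13) and (14) give (c) with $m=n$ for large $n$.

*Conclusion.* Almost surely, for all large $n$, both laws satisfy (a)–(c) with the same deterministic $K$. Let $\gamma_n,\kappa_n$ be the coefficients of the bootstrap law. Two applications of (12) give
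$$\Delta_n\le Cn^{-1/2}\big(|\gamma_n-\gamma|+|\kappa_n-\kappa|\big)+C(1+E_\nu\tau_A)/n .$$
The pair $(\gamma_n,\kappa_n)$ is a function of the empirical means of the monomials $\xi^j\ell^k$, $j+k\le3$. This function is smooth near their expectations, at which it equals $(\gamma,\kappa)$. The monomials have finite variance because $s\ge6$. Since $N\le n$ and $N/n\to1/\alpha$, Kolmogorov's maximal inequality shows that each empirical mean has error $O_{P_\nu}(n^{-1/2})$. Hence $\Delta_n=O_{P_\nu}(n^{-1})$. Using the law of the iterated logarithm instead gives the rate in Remark 2.2. ∎

### Proof of Theorem 3.1

Like Bertail and Clémençon (2006), we couple the true and estimated cuts. We compare them inside the blocks of a third, coarser splitting.

*The coupling.* Let $U_i$ be i.i.d. uniform variables on $[0,1]$, independent of $X$. Put $V_i=U_i\,p(X_i,X_{i+1})/\{\delta\chi(X_{i+1})\}$ if $X_i,X_{i+1}\in S$, and $V_i=\infty$ otherwise. For $0<c\le1$, given the past and $X_i\in S$,
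$$P(V_i<c,\ X_{i+1}\in dy)=c\delta\chi(y)\,dy .$$
Cutting where $V_i<c$ therefore produces i.i.d. blocks. For $c=1$ these are the true blocks. For $c=1/2$ we call them *coarse* and denote them by $\mathcal D_j$. The pseudo-blocks are obtained by cutting where $V_i<(p/p_n)(X_i,X_{i+1})$.

Let $\|\mathcal B\|$ be the sum of $1+|f|$ over a block $\mathcal B$. A block of level $c$ consists of a point with density $\chi$, followed by excursions from $S$ to $S$. The $k$th excursion is present only if no cut occurred at the start of the preceding $k-1$, an event of probability $(1-c\delta)^{k-1}$. By the minorization, (2) also bounds $\int(1+|f|)^4\chi$. The strong Markov property, (2) and Minkowski's inequality thus give $E\|\mathcal B\|^4<\infty$.

*Comparison of the blocks.* Fix $\varepsilon\in(0,1/2)$. Since $p_n\ge\delta\inf_S\chi>0$ on $S^2$, with probability tending to one $|p/p_n-1|\le\varepsilon$ there. In that event, the true blocks and the pseudo-blocks both subdivide the coarse blocks. They do so in the same way, except in *bad* coarse blocks, namely those containing a time with $|V_i-1|\le\varepsilon$. The initial segment and the coarse block straddling time $n$ have $\|\cdot\|=o(n^{1/4})$ almost surely.

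Let $h$ be a function of a block with $|h(\mathcal B)|\le\|\mathcal B\|^4$. Since $\|\cdot\|^4$ is superadditive, the sums of $h$ over the true blocks and over the pseudo-blocks differ by at most
$$2\sum_{j\le n}\|\mathcal D_j\|^4\,\mathbb 1\{\mathcal D_j\text{ bad}\}+o(n)=2nE(\|\mathcal D_1\|^4;\ \mathcal D_1\text{ bad})+o(n).$$
The expectation tends to zero with $\varepsilon$, because $V_i\ne1$ almost surely. Take for $h$ the monomials of degree 0 to 4 in the length and the sum of a block. It follows that the empirical moments of the pseudo-blocks, up to order four, converge in probability to the true moments.

In particular $\sigma_n\to\sigma_f$ in probability, and the bootstrap block law satisfies $E\xi^4+E\ell^4\le K$, for a fixed $K$, with probability tending to one. Moreover, the two families of blocks cover the same times apart from the end pieces. So the statistics $T$ computed from them have the same limit law.

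*The normal limit.* It remains to show that $T$ is asymptotically standard normal along any sequence of block laws with $E\xi^4+E\ell^4\le K$ and with delays bounded in probability. This is the argument of Anscombe (1952). In the notation of the preceding proof, $n-L\le\tau+\max_{j\le n+1}\ell_j=O_P(\sqrt n)$. Kolmogorov's inequality then gives
$$N=\frac n\alpha+O_P(\sqrt n),\qquad\sum_{j\le N}\xi_j=\sum_{j\le n/\alpha}\xi_j+O_P(n^{1/4}),\qquad\sum_{j\le N}Y_j=O_P(\sqrt n).$$
Lyapunov's theorem gives the limit of $T^U$, and (5) with $m=L$ gives $\hat\sigma\to1$ in probability. As the sequence of laws was arbitrary, the convergence is uniform over such laws. Hence the sampling distributions converge uniformly to $\Phi$, and so, in probability, do the bootstrap distributions. ∎
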